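# A Short Complexity Proof of a Near-optimal Method for Linearly Constrained Composite Non-convex Non-smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order methods for composite nonconvex nonsmooth problems with linear constraints. Liu, Lin and Xu proved that their inexact proximal gradient method, PG-RPD, attains the known lower complexity bound up to a logarithmic factor. We give a short proof of their theorem, for the same method, in all three of its cases and for both notions of approximate KKT point. The proof rests on a formula for the dual gap of a subproblem and on a descent inequality for the optimal values of the subproblems. It needs neither multiplier bounds nor Lipschitz continuity of the regularizer. The same two facts show that warm starts turn the logarithmic factor into an additive term.

**Keywords.** oracle complexity, nonconvex optimization, inexact proximal gradient method, forward-backward envelope

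## 1. Introduction

The cost of a first-order method (FOM) is usually measured by its number of oracle calls. We study this number for the problem

$$
\min_{x\in\mathbb R^d}\ F_0(x):=f_0(x)+g(\bar Ax+\bar b)\quad\text{s.t.}\quad Ax+b=0, \tag{P}
$$

where $\bar A\in\mathbb R^{\bar n\times d}$ and $A\in\mathbb R^{n\times d}$. We stack the data as $H:=[\bar A;A]\neq0$ and $c:=[\bar b;b]$. The following assumption is in force throughout.

**Assumption 1.**

- (a) $\nabla f_0$ is $L_f$-Lipschitz continuous on $\mathbb R^d$, with $L_f>0$.
- (b) $F_0$ is bounded below on the feasible set.
- (c) $g:\mathbb R^{\bar n}\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.
- (d) Some feasible $x$ satisfies $\bar Ax+\bar b\in\operatorname{ri}\operatorname{dom}g$.

One oracle call supplies $b$, $\bar b$, a gradient of $f_0$, a product with each of $A,\bar A,A^\top,\bar A^\top$, and a value of $\operatorname{prox}_{\lambda g}$ for a chosen $\lambda>0$.

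Let $\kappa(H)$ be the ratio of the largest to the smallest positive singular value of $H$, and let $\Delta_{F_0}:=F_0(x^0)-\inf F_0$. Liu, Lin and Xu [15] showed that linear-span FOMs can need $\Omega(\kappa(H)L_f\Delta_{F_0}\varepsilon^{-2})$ calls to find an $(\varepsilon,\varepsilon)$-KKT point (Definition 1.1). In [14] they proved an upper bound that matches this up to a logarithm. Our aim is a simpler proof of that upper bound.

### 1.1. Algorithm framework

The method PG-RPD of [14] works with the split problem

$$
\min_{x,y}\ F(x,y):=f_0(x)+g(y)\quad\text{s.t.}\quad Ax+b=0,\quad y=\bar Ax+\bar b. \tag{SP}
$$

Fix $\tau:=2L_f$, as in [14], and put

$$
G(y,y'):=g(y)+\iota_{\{0\}}(y'),\qquad h(x):=G(Hx+c),\qquad \Phi:=f_0+h .
$$

Then (P) is the problem of minimizing $\Phi$. For $z=(z_1,z_2)\in\mathbb R^{\bar n}\times\mathbb R^n$, the conjugate of $G$ is $G^\star(z)=g^\star(z_1)$, with domain $Z:=\operatorname{dom}g^\star\times\mathbb R^n$.

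The exact proximal gradient step from $x$ is $\bar x(w)$, where $w=x-\nabla f_0(x)/\tau$ and

$$
\bar x(w):=\arg\min_u\mathcal P(w,u),\qquad \mathcal P(w,u):=h(u)+\tfrac\tau2\|u\|^2-\tau\langle w,u\rangle .
$$

The negated dual function of this subproblem is

$$
\mathcal D(w,z):=\tfrac\tau2\|X(w,z)\|^2+G^\star(z)-c^\top z,\qquad\text{where}\quad X(w,z):=w-\tfrac1\tau H^\top z .
$$

Let $\Omega(w)$ be the set of minimizers of $\mathcal D(w,\cdot)$.

> **Algorithm 1** (PG-RPD [14], with an explicit stopping test).
>
> **Input:** $x^0\in\operatorname{dom}\Phi$, $\sigma>0$, a threshold $\omega>0$, and tolerances $\mu_k>0$.
>
> For $k=0,1,\dots$:
>
> 1. Set $w^k=x^k-\nabla f_0(x^k)/\tau$ and find $z^{k+1}\in Z$ with
> $$\operatorname{dist}(z^{k+1},\Omega(w^k))\le\mu_k. \tag{1.1}$$
> 2. Set $x^{k+1}=X(w^k,z^{k+1})$ and $y^{k+1}=\operatorname{prox}_{g/\sigma}(z_1^{k+1}/\sigma+\bar Ax^{k+1}+\bar b)$.
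> 3. If $\|\nabla f_0(x^{k+1})+H^\top z^{k+1}\|\le\omega$, stop and return $(x^{k+1},y^{k+1})$.

### 1.2. Contributions

We reprove the main result of [14], namely its Corollaries 3.7 and 3.8, as Corollary 3.5 below. When $H$ has full row rank, it says that PG-RPD finds a $(\delta,\varepsilon)$-KKT point of (P) with

$$
O\big(\kappa(H)L_f\Delta_{F_0}\varepsilon^{-2}\log(\delta^{-1}\varepsilon^{-1})\big)
$$

oracle calls. Two further cases treat polyhedral $g$, and each case has a counterpart for (SP).

The proof in [14] follows $F$ along the infeasible iterates $(x^k,y^k)$. Each step then produces errors of the form "multiplier times infeasibility". Controlling them takes bounds on both multipliers and on the step lengths, tolerances of order $\varepsilon^2$ that depend on the current gradient, and, in the third case, summable tolerances.

We follow the optimal value of the subproblem instead, and these errors do not arise. The key observation is that the residual in Step 3 equals $\tau\|w^{k+1}-w^k\|$. Until the method stops, the optimal value falls by a fixed multiple of this displacement. This one inequality bounds the number of outer iterations and the drift of the dual problems, and it keeps the exact steps in the initial level set.

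The shorter argument also proves more. It drops two standing hypotheses of [14]: that $g$ is Lipschitz continuous and that $A$ has full row rank. It also shows that warm starts remove the logarithmic factor from the leading term (Theorem 3.6).

### 1.3. Notations and definitions

Norms are Euclidean or spectral, and $\iota_S$ is the indicator function of a set $S$. With $y^0:=\bar Ax^0+\bar b$, we have

$$
\Delta:=\Phi(x^0)-\inf\Phi\ \le\ \Delta_{F_0}\ \le\ \Delta_F:=F(x^0,y^0)-\inf F .
$$

Our bounds use $\Delta$, so they also hold with the gaps $\Delta_{F_0}$ and $\Delta_F$ used in [14].

**Definition 1.1** ([14]). A point $x$ is an *$\varepsilon$-KKT point of* (P) if, for some $\gamma$,

$$
\operatorname{dist}\big(0,\nabla f_0(x)+A^\top\gamma+\bar A^\top\partial g(\bar Ax+\bar b)\big)\le\varepsilon\quad\text{and}\quad\|Ax+b\|\le\varepsilon .
$$

A point within distance $\delta$ of such an $x$ is a *$(\delta,\varepsilon)$-KKT point of* (P). A pair $(x,y)$ is an *$\varepsilon$-KKT point of* (SP) if, for some $z$, each of

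$$
\operatorname{dist}(z_1,\partial g(y)),\quad\|\nabla f_0(x)+H^\top z\|,\quad\|y-\bar Ax-\bar b\|,\quad\|Ax+b\|
$$

is at most $\varepsilon$.

We use the nonexpansiveness of proximal maps and four standard facts.

- **(F1)** [19, Theorems 23.5 and 23.9]. We have $G(v)+G^\star(z)\ge\langle z,v\rangle$, with equality exactly when $z\in\partial G(v)$. If $Hx+c\in\operatorname{ri}\operatorname{dom}G$ for some $x$, which is Assumption 1(d), then $\partial h(u)=H^\top\partial G(Hu+c)$ for all $u$.
- **(F2)** [17, Theorem 2.1.5]. If $q$ is convex on $\mathbb R^d$ with an $\ell$-Lipschitz gradient, then
$$q(u)-q(x)-\langle\nabla q(x),u-x\rangle\ge\tfrac1{2\ell}\|\nabla q(u)-\nabla q(x)\|^2.$$
- **(F3)** [2, Theorem 4.4], [1, Theorem 10.34]. Consider the sum of a convex function with an $\ell$-Lipschitz gradient and a proper closed convex function, with a nonempty set $\Omega$ of minimizers. After $j\ge1$ steps of size $1/\ell$ from $z$, the accelerated proximal gradient (APG) method has objective gap at most $2\ell\operatorname{dist}^2(z,\Omega)/(j+1)^2$.
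- **(F4)** [7]. For a polyhedron $S$ and a matrix $T$, there is $\theta>0$ such that $\operatorname{dist}(v,\{u\in S:Tu=T\bar z\})\le\theta\|T(v-\bar z)\|$ for all $v,\bar z\in S$.

### 1.4. Organizations

Section 2 discusses earlier work and the origin of our tools. Section 3 contains the proofs, and the proof of the main result ends in Section 3.3. Section 4 concludes.

## 2. Related work

Penalty and augmented Lagrangian methods gave earlier bounds for problems of this type. Examples are $O(\varepsilon^{-3})$ by Kong, Melo and Monteiro [9] and, for polyhedral constraints, $O(\varepsilon^{-2})$ by Zhang and Luo [21]. As explained in [14], these do not reach the lower bound in both $\varepsilon$ and the condition number.

The closest work is [14] and its earlier version [13]. The algorithm and the theorem are theirs, and we retain their restart argument and their estimate for the recovered variable $y$. Zhu, Chen, Zhang and Wen [22] obtain $\widetilde O(\kappa(H)L_f\Delta\varepsilon^{-2})$ for full-row-rank $H$, with stationarity measured by a proximal gradient mapping. Their method has three nested loops, and they remove the rank condition only for pure equality constraints. Li and Wang [10] use quadratic growth of the dual subproblem for convex $f_0$ and conic polyhedral $g$.

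The optimal value of the proximal gradient subproblem is the forward-backward envelope of Patrinos and Bemporad [18]. We write it with a Bregman distance, as Liu and Pong do [12, (6)], and apply the three-point identity of Chen and Teboulle [5]. Envelope functions have been used for inexact nonconvex methods by Bonettini, Prato and Rebegoldi [4] and by Khanh, Mordukhovich, Phat and Tran [8].

It is also known that the dual gap of a proximal subproblem controls the primal error; see [20], [3] and [10, Theorem 2.31]. The polyhedral computation in Theorem 3.4 specializes an argument of Necoara, Nesterov and Glineur [16, Theorem 10]. Warm starts for inner solvers are studied, for example, in [11] and [6]. Our contribution is the combination of these tools in Lemmas 3.1 and 3.2, where the single quantity $\|w^{k+1}-w^k\|$ governs both loops.

## 3. Convergence and complexity analysis of Algorithm 1

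The outer loop needs only Assumption 1. For the inner loop we add one of the following conditions from [14].

**Assumption 2.** The rows of $H$ are linearly independent.

**Assumption 3.** $g$ is the support function of a polyhedron $\{u:Cu\le a\}$.

### 3.1. Number of outer iterations

Define

$$
q(x):=\tfrac12\|x\|^2-\tfrac1\tau f_0(x),\qquad \bar x^{k+1}:=\bar x(w^k),\qquad s_k:=\|w^{k+1}-w^k\| ,
$$

so that $w^k=\nabla q(x^k)$. Since $\nabla f_0/\tau$ is $\frac12$-Lipschitz, $q$ is convex and $\nabla q$ is $\frac32$-Lipschitz. The definitions give

$$
\nabla f_0(x)+H^\top z=\tau\big(w-\nabla q(x)\big)\qquad\text{whenever }x=X(w,z). \tag{3.1}
$$

Thus the test in Step 3 reads $\tau s_k\le\omega$.

We measure the accuracy of a point $z\in Z$ by

$$
E(w,z):=\sqrt{\tfrac2\tau\big(\mathcal D(w,z)-\min\mathcal D(w,\cdot)\big)} .
$$

The first lemma expresses $E$ through the Fenchel–Young gap

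$$
\Gamma(u,z):=G(Hu+c)+G^\star(z)-\langle z,Hu+c\rangle\ \ge0,
$$

which does not depend on $w$.

**Lemma 3.1.** *Let $w\in\mathbb R^d$ and $\bar x=\bar x(w)$. The set $\Omega(w)$ is nonempty, and every $\bar z\in\Omega(w)$ satisfies*

$$
X(w,\bar z)=\bar x,\qquad A\bar x+b=0,\qquad\bar z_1\in\partial g(\bar A\bar x+\bar b). \tag{3.2}
$$

*For all $z\in Z$ and $w'\in\mathbb R^d$,*

$$
E(w,z)^2=\min_u\Big\{\|X(w,z)-u\|^2+\tfrac2\tau\Gamma(u,z)\Big\}, \tag{3.3}
$$

$$
\|X(w,z)-\bar x\|\le E(w,z),\qquad E(w',z)\le E(w,z)+\|w'-w\|. \tag{3.4}
$$

*Proof.* Expanding the square gives

$$
\mathcal P(w,u)+\mathcal D(w,z)=\tfrac\tau2\|X(w,z)-u\|^2+\Gamma(u,z)\ \ge0. \tag{3.5}
$$

The optimality condition for $\bar x$ is $\tau(w-\bar x)\in\partial h(\bar x)$. By (F1), some $z\in\partial G(H\bar x+c)$ satisfies $X(w,z)=\bar x$, and (3.5) vanishes at this pair $(\bar x,z)$. Hence $\min\mathcal D(w,\cdot)=-\mathcal P(w,\bar x)$. Therefore $\bar z\in\Omega(w)$ exactly when both terms on the right of (3.5) vanish at $(\bar x,\bar z)$, which is (3.2).

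Minimizing (3.5) over $u$ gives (3.3), with the minimum attained at $\bar x$. This implies the first inequality in (3.4). For the second, take $u=\bar x$ in the formula (3.3) for $w'$:

$$
E(w',z)^2\le\big(\|X(w,z)-\bar x\|+\|w'-w\|\big)^2+\tfrac2\tau\Gamma(\bar x,z)\le\big(E(w,z)+\|w'-w\|\big)^2 .\qquad\square
$$

The second lemma describes the iterations that fail the stopping test.

**Lemma 3.2.** *Suppose that $\tau\|x^{t+1}-\bar x^{t+1}\|\le0.3\,\omega$ and $\tau s_t>\omega$ for all $t<k$. Then*

$$
\sum_{t<k}s_t\le\frac{30\Delta}{\omega},\qquad k\le\frac{60L_f\Delta}{\omega^2},\qquad\Phi(\bar x^{k+1})\le\Phi(x^0).
$$

*Proof.* Let $Q(u,x):=q(u)-q(x)-\langle\nabla q(x),u-x\rangle\ge0$ and

$$
V_t:=\min_u\{\Phi(u)+\tau Q(u,x^t)\}.
$$

The function being minimized differs from $\mathcal P(w^t,\cdot)$ by a constant, so its minimizer is $\bar x^{t+1}$. For $t<k$, use this same point as a candidate for $V_{t+1}$:

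$$
\begin{aligned}
V_t-V_{t+1}&\ge\tau Q(\bar x^{t+1},x^t)-\tau Q(\bar x^{t+1},x^{t+1})\\
&=\tau Q(x^{t+1},x^t)+\tau\langle w^{t+1}-w^t,\ \bar x^{t+1}-x^{t+1}\rangle\\
&\ge\tfrac\tau3s_t^2-0.3\,\omega s_t\ \ge\ \tfrac{\omega}{30}s_t .
\end{aligned}
$$

The equality follows by expanding $Q$, and the next inequality uses (F2) with $\ell=\frac32$. Summing over $t<k$ gives

$$
\Phi(\bar x^{k+1})+\frac\omega{30}\sum_{t<k}s_t\ \le\ V_k+\frac\omega{30}\sum_{t<k}s_t\ \le\ V_0\ \le\ \Phi(x^0).
$$

This proves the first and third claims. The second follows from the first, because each $s_t$ exceeds $\omega/\tau$. $\square$

Let $B_1:=\sigma^{-1}+(2\|\bar A\|+\|A\|)\|H\|/\tau$. We use one choice of parameters for each of (SP) and (P):

$$
\begin{aligned}
&\text{Setting I:}&&\omega=\varepsilon,&&\mu_k\le\mu_{\rm I}:=\min\Big\{\frac{0.3\,\varepsilon}{\|H\|},\ \frac{\varepsilon}{B_1},\ \frac{\varepsilon}{\sigma B_1}\Big\};\\
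&\text{Setting II:}&&\omega=\tfrac34\varepsilon,&&\mu_k\le\mu_{\rm II}:=\min\Big\{\mu_{\rm I},\ \frac{\varepsilon}{6\|H\|},\ \frac{\tau\delta}{\|H\|}\Big\}.
\end{aligned}
$$

**Theorem 3.3.** *Let $\varepsilon,\delta>0$. In either setting, Algorithm 1 stops after $K\le1+60L_f\Delta/\omega^2$ iterations, and $(x^K,y^K)$ is an $\varepsilon$-KKT point of* (SP). *In Setting II, $x^K$ is also a $(\delta,\varepsilon)$-KKT point of* (P).

*Proof.* By (1.1) and (3.2),

$$
\tau\|x^{k+1}-\bar x^{k+1}\|\le\|H\|\mu_k\le0.3\,\omega. \tag{3.6}
$$

Lemma 3.2 therefore bounds $K$.

Consider the last iteration and drop the indices. Let $\bar z$ be the point of $\Omega(w)$ nearest to $z$, and let $\bar y:=\bar A\bar x+\bar b$. By (3.2), $\bar y=\operatorname{prox}_{g/\sigma}(\bar z_1/\sigma+\bar y)$, so nonexpansiveness gives $\|y-\bar y\|\le\mu/\sigma+\|\bar A\|\|x-\bar x\|$. Consequently,

$$
\|y-\bar Ax-\bar b\|+\|Ax+b\|\le\mu/\sigma+(2\|\bar A\|+\|A\|)\|x-\bar x\|\le B_1\mu\le\varepsilon .
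$$

The definition of $y$ gives $z_1+\sigma(\bar Ax+\bar b-y)\in\partial g(y)$, so $\operatorname{dist}(z_1,\partial g(y))\le\sigma B_1\mu\le\varepsilon$. The stopping test is the remaining condition for (SP).

In Setting II, (3.6) gives $\|x-\bar x\|\le\delta$. By (3.1),

$$
\|\nabla f_0(\bar x)+H^\top\bar z\|=\tau\|w-\nabla q(\bar x)\|\le\tau\|w-\nabla q(x)\|+\tfrac32\tau\|x-\bar x\|\le\tfrac34\varepsilon+\tfrac14\varepsilon .
$$

Together with (3.2), this shows that $\bar x$ is an $\varepsilon$-KKT point of (P). $\square$

### 3.2. Number of inner iterations for satisfying (1.1)

The smooth part of $\mathcal D(w,\cdot)$ has gradient $-(HX(w,\cdot)+c)$, with Lipschitz constant $L_{\mathcal D}:=\|H\|^2/\tau$. Step 1 is carried out by the following subroutine.

> **Algorithm 2** (restarted APG for $\min\mathcal D(w,\cdot)$).
>
> **Input:** $z\in Z$, a number of epochs $i$, and an epoch length $j$.
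>
> Repeat $i$ times:
>
> 1. Set $v^0=\hat v^0=z$ and $\alpha_0=1$.
> 2. For $t=0,\dots,j-1$, set $\alpha_{t+1}=\frac12\big(1+\sqrt{1+4\alpha_t^2}\big)$ and
> $$v^{t+1}=\operatorname{prox}_{G^\star/L_{\mathcal D}}\Big(\hat v^t+\frac{HX(w,\hat v^t)+c}{L_{\mathcal D}}\Big),\qquad\hat v^{t+1}=v^{t+1}+\frac{\alpha_t-1}{\alpha_{t+1}}(v^{t+1}-v^t).$$
> 3. Replace $z$ by $v^j$.
>
> **Output:** $z$.

Since $\operatorname{prox}_{\lambda g^\star}(v)=v-\lambda\operatorname{prox}_{g/\lambda}(v/\lambda)$, each APG step costs $O(1)$ oracle calls.

Under Assumption 3, $Z$ is a polyhedron and $G^\star=\iota_Z$. On $Z$, the value $\mathcal D(w,z)$ depends on $z$ only through $H^\top z$ and $c^\top z$. Hence (F4) provides a constant $\theta>0$, independent of $w$, such that

$$
\operatorname{dist}^2(v,\Omega(w))\le\theta^2\big(\|H^\top(v-\bar z)\|^2+|c^\top(v-\bar z)|^2\big)\quad\text{for all }v\in Z,\ \bar z\in\Omega(w). \tag{3.7}
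$$

We allow any $\theta$ with this property. In particular, it may be the Hoffman constant of [14], written there as $\theta(\bar A,A,\bar b,b,C)$, or as $\theta(\bar A,A,C)$ when $c=0$. Define

$$
\chi:=\begin{cases}
\kappa(H)&\text{(a) under Assumption 2},\\
\|H\|\theta&\text{(b) under Assumption 3 with }c=0,\\
\|H\|\theta\sqrt{1+B_6/\tau+2B_5}&\text{(c) under Assumption 3}.
\end{cases} \tag{3.8}
$$

The names $B_5$ and $B_6$ follow [14]. For a call of Algorithm 2 with data $(w,z)$, they denote any numbers with

$$
\|\bar x(w)\|^2\le B_5,\qquad\mathcal D(w,z)-\min\mathcal D(w,\cdot)\le B_6. \tag{3.9}
$$

**Theorem 3.4.** *In each case of (3.8), the output $z^+$ of Algorithm 2 with $j=\lceil2\sqrt2\chi\rceil$ lies in $Z$ and satisfies*

$$
\frac{\|H\|}{\tau\chi}\operatorname{dist}(z^+,\Omega(w))\ \le\ E(w,z^+)\ \le\ 2^{-i/2}E(w,z).
$$

*Proof.* We first show that every $v\in Z$ with $e:=E(w,v)\le E(w,z)$ satisfies

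$$
\|H\|\operatorname{dist}(v,\Omega(w))\le\tau\chi e. \tag{3.10}
$$

Let $\bar x=\bar x(w)$, $\bar z\in\Omega(w)$ and $p:=X(w,v)-\bar x$. Lemma 3.1 gives $\|H^\top(v-\bar z)\|=\tau\|p\|\le\tau e$. This proves (3.10) in case (a), where $\|H\|\|v-\bar z\|\le\kappa(H)\|H^\top(v-\bar z)\|$. By (3.7), it also proves case (b).

In case (c),

$$
\tfrac\tau2e^2=\mathcal D(w,v)-\mathcal D(w,\bar z)=\tfrac\tau2\|p\|^2+\tau\langle\bar x,p\rangle-c^\top(v-\bar z).
$$

Since $\|p\|\le e$ and $e^2/2\le B_6/\tau$, it follows that

$$
|c^\top(v-\bar z)|^2\le\tau^2e^2\big(\|\bar x\|+e/2\big)^2\le\tau^2e^2(2B_5+B_6/\tau).
$$

Now (3.7) gives (3.10).

By (F3) and (3.10), an epoch started at such a point $v$ ends at a point $v^+\in Z$ with

$$
E(w,v^+)\le\frac{2\|H\|\operatorname{dist}(v,\Omega(w))}{\tau(j+1)}\le\frac{2\chi}{j+1}\,e\le\frac e{\sqrt2}.
$$

Induction over the epochs gives the right-hand inequality of the theorem, and (3.10) at $z^+$ gives the left-hand one. $\square$

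### 3.3. Total number of inner iterations (oracles)

As in [14], every call of Algorithm 2 starts from a fixed $z^{\rm ini}\in Z$. Taking $u=x^0$ in (3.3) gives the explicit bound

$$
E(w^0,z^{\rm ini})\le E_0:=\Big(\tau^{-2}\|\nabla f_0(x^0)+H^\top z^{\rm ini}\|^2+\tfrac2\tau\Gamma(x^0,z^{\rm ini})\Big)^{1/2}.
$$

From now on, the constants in $O(\cdot)$ are absolute. The letter $M\ge2$ denotes a number that may depend on the problem data, $x^0$, $z^{\rm ini}$ and $\sigma$, but not on $\varepsilon$ or $\delta$.

**Corollary 3.5** (main result of [14]). *Let $\varepsilon,\delta\in(0,1]$. Suppose that Assumption 1 and one of the three cases of (3.8) hold. In case* (c), *suppose also that $R:=\sup\{\|x\|:\Phi(x)\le\Phi(x^0)\}$ is finite. Run Algorithm 1 in Setting I or II, performing Step 1 by Algorithm 2 with*

$$
j=\lceil2\sqrt2\chi\rceil,\qquad i_k=\Big\lceil2\log_2\Big(1+\frac{\tau\chi\,(E_0+\|w^k-w^0\|)}{\|H\|\mu_k}\Big)\Big\rceil .
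$$

*In case* (c), *condition (3.9) holds at every call with the constants*

$$
B_5=R^2,\qquad B_6=\tfrac\tau2(E_0+3R+1/\tau)^2, \tag{3.11}
$$

*and any other valid constants independent of $\varepsilon$ and $\delta$ may be used instead. The following statements hold.*

1. *In Setting I, with $\mu_k=\mu_{\rm I}$ or any smaller tolerances satisfying $\log(1+1/\mu_k)=O(\log(M/\varepsilon))$, the method returns an $\varepsilon$-KKT point of* (SP). *The number of APG steps and oracle calls is*
$$
O\Big(\lceil\chi\rceil\Big(1+\frac{L_f\Delta}{\varepsilon^2}\Big)\log\frac M\varepsilon\Big).
$$
2. *In Setting II, with $\mu_k=\mu_{\rm II}$ or any smaller tolerances satisfying $\log(1+1/\mu_k)=O(\log(M/(\delta\varepsilon)))$, the method returns a $(\delta,\varepsilon)$-KKT point of* (P). *The number of APG steps and oracle calls is*
$$
O\Big(\lceil\chi\rceil\Big(1+\frac{L_f\Delta}{\varepsilon^2}\Big)\log\frac M{\delta\varepsilon}\Big).
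$$

*Proof.* We prove (1.1) by induction. Suppose that iteration $k$ is reached and that (1.1) held at all earlier iterations. By (3.6), Lemma 3.2 applies to every index up to $k$. With (3.4), it gives

$$
\|w^k-w^0\|\le40\Delta/\varepsilon,\qquad E(w^k,z^{\rm ini})\le E_0+\|w^k-w^0\|. \tag{3.12}
$$

In case (c), the lemma also gives $\|\bar x^{t+1}\|\le R$ for $t\le k$. Hence $\|x^k\|\le R+0.3/\tau$, and

$$
\|w^k-w^0\|\le\tfrac32\|x^k-x^0\|\le3R+1/\tau.
$$

Thus the constants (3.11) satisfy (3.9) at this call.

In all three cases, Theorem 3.4, (3.12) and the choice of $i_k$ now give (1.1) at iteration $k$. This completes the induction, so Theorem 3.3 applies. The number of APG steps is $j\sum_{k<K}i_k$, where $K=O(1+L_f\Delta/\varepsilon^2)$. By (3.12), each $i_k$ has the stated logarithmic order. $\square$

**Remark 3.1** (the parameters of [14]). The tolerances prescribed in [14] are among those allowed above. Under the hypotheses of [14], they have the form

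$$
\tilde\mu_k=\min\Big\{\frac\varepsilon{\sigma B_1},\frac\varepsilon{B_1},\frac{\varepsilon^2}{M_1+M_2\|\nabla f_0(x^k)\|},\frac\varepsilon{M_3}\Big\},\qquad
\bar\mu_k=\min\Big\{\tilde\mu_k,\frac{\varepsilon^2}{M_4},\frac{\tau\delta}{\|H\|},\frac\varepsilon{6\|H\|}\Big\}
$$

for (SP) and (P), respectively. In case (c) they are divided by $(k+1)^2$. Here $M_1,\dots,M_4>0$ do not depend on $k$, $\varepsilon$ or $\delta$, and

$$
M_3^2=12L_fB_1\big(1+\|(AA^\top)^{-1}A\|\|H\|\big)\big(1+\sigma\|\bar A\|\|H\|/\tau\big).
$$

We have $B_1\ge\|H\|^2/\tau$ and $\|(AA^\top)^{-1}A\|\|H\|\ge1$, so $M_3^2\ge12\|H\|^2$. Since $1/\sqrt{12}<0.3$, this gives $\tilde\mu_k\le\mu_{\rm I}$ and $\bar\mu_k\le\mu_{\rm II}$.

The logarithmic conditions hold because $k\le60L_f\Delta/\omega^2$ and, by (3.12),

$$
\|\nabla f_0(x^k)-\nabla f_0(x^0)\|\le L_f\|x^k-x^0\|\le2L_f\|w^k-w^0\|\le80L_f\Delta/\varepsilon .
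$$

In case (c), [14] assumes that the set $\{F\le F(x^0,y^0)+1\}$ is compact. This set contains $(x,\bar Ax+\bar b)$ whenever $\Phi(x)\le\Phi(x^0)$, so $R<\infty$. The constant $B_5$ of [14] bounds $\|\tau\bar x^{k+1}\|^2$, and $B_5=\max\{1,\tau^2\}R^2$ serves for both normalizations. Corollary 3.5 therefore contains parts (a)–(c) of [14, Corollaries 3.7 and 3.8], which suppress the rounding of iteration counts. As in those corollaries, the epoch length uses $\chi$. We do not revisit the adaptive estimation of $\theta$ in [14, Section 3.4].

### 3.4. Oracle complexity matching the lower bound

The matrix $H$ in the hard instance of [15] has full row rank. Case (a) of Corollary 3.5 thus matches the lower bound up to a logarithmic factor. Lemma 3.2 bounds the whole length $\sum s_t$, which allows us to make the logarithm additive.

Let $\omega=\varepsilon/2$, $\eta=\varepsilon/(12\tau)$ and $z^0=z^{\rm ini}$. The *warm-started variant* does not require (1.1). In iteration $k$, it obtains $z^{k+1}$ by running Algorithm 2 from $z^k$, with $j=\lceil2\sqrt2\chi\rceil$ and

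$$
i_0=\lceil2\log_2(1+E_0/\eta)\rceil,\qquad i_k=\lceil2\log_2(1+s_{k-1}/\eta)\rceil\quad(k\ge1).
$$

Once the stopping test is passed, it runs

$$
i_*=\Big\lceil2\log_2\Big(1+\frac{\tau\chi\eta}{\|H\|\mu_{\rm II}}\Big)\Big\rceil
$$

more epochs on the last dual problem. It then recomputes $(x,y)$ by Step 2 and returns this pair.

**Theorem 3.6.** *Let $\varepsilon$, $\delta$ and the problem satisfy the hypotheses of Corollary 3.5, and use the constants (3.11) in case* (c). *The warm-started variant returns an $\varepsilon$-KKT point $(x,y)$ of* (SP), *and $x$ is a $(\delta,\varepsilon)$-KKT point of* (P). *The number of oracle calls is*

$$
O\Big(\lceil\chi\rceil\Big(\frac{L_f\Delta}{\varepsilon^2}+\log\frac M{\delta\varepsilon}\Big)\Big).
$$

*Proof.* We show by induction that $E(w^k,z^{k+1})\le\eta$. Suppose that iteration $k$ is reached and that this bound held earlier. Since $\tau\eta\le0.3\,\omega$, (3.4) shows that Lemma 3.2 applies to every index up to $k$.

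The initial error $E(w^k,z^k)$ is at most $E_0$ if $k=0$. For $k\ge1$ it is at most $\eta+s_{k-1}$, by (3.4). In case (c), we have $\|\bar x^{k+1}\|\le R$ and $\|x^t\|\le R+\eta$ for $t\le k$. Hence $\eta+s_{k-1}\le3R+4\eta\le3R+1/\tau$ for $k\ge1$, so (3.9) holds at this call. Theorem 3.4 and the choice of $i_k$ complete the induction.

By Lemma 3.2, the method stops after some number $K$ of iterations. For $1\le k<K$ we have $s_{k-1}/\eta>6$. Since $\lceil2\log_2(1+r)\rceil\le2r$ for $r\ge6$,

$$
\sum_{k=1}^{K-1}i_k\le\frac2\eta\sum_{t<K-1}s_t\le\frac2\eta\cdot\frac{60\Delta}\varepsilon=\frac{2880L_f\Delta}{\varepsilon^2}.
$$

Also $i_0+i_*=O(\log(M/(\delta\varepsilon)))$. This proves the bound on the oracle calls.

Let $z$ be the final dual point. Theorem 3.4 gives $\operatorname{dist}(z,\Omega(w^{K-1}))\le\mu_{\rm II}$ and $E(w^{K-1},z)\le\eta$. Thus both $x$ and $x^K$ lie within $\eta$ of $\bar x^K$, and (3.1) yields

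$$
\|\nabla f_0(x)+H^\top z\|\le\tau s_{K-1}+\tfrac32\tau\|x-x^K\|\le\tfrac12\varepsilon+3\tau\eta=\tfrac34\varepsilon .
$$

So $(x,y,z)$ satisfies (1.1), Step 2 and the stopping test of Setting II. These are the only properties of the last iteration used to verify the KKT conditions in Theorem 3.3. $\square$

## 4. Conclusion

We have given a short proof of the complexity theorem of Liu, Lin and Xu for PG-RPD. The displacement $\|w^{k+1}-w^k\|$ measures the KKT residual, forces a decrease in the optimal value of the subproblem, and bounds the change in the dual error. These three facts replace the multiplier estimates of the original analysis. With warm starts and full-row-rank $H$, they also give the order $\kappa(H)L_f\Delta\varepsilon^{-2}$ of the lower bound, plus an additive logarithmic term.
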